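# THE BEST CONSTANT IN STEIN'S CONDITION FOR NEWTON'S METHOD IN THE DISC AND FOR ITS DAMPED FORM IN COMPLEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $T$ be an analytic operator from a sphere $\|y-y_0\|<a$ of one complex Banach space into another. Write $\delta T(y;h)$ for its first variation and $\delta T^{-1}(y;h)$ for the inverse of the variation in $h$. Newton's method

$$y_{i+1}=y_i-\delta T^{-1}(y_i;T(y_i)),\qquad i=0,1,2,\cdots, \tag{1.1}$$

seeks a solution of

$$T(y)=0. \tag{1.2}$$

Stein [**11**] stated a convergence theorem that involves only the radius $a$, a bound $M$ for $T$, and a bound $B$ for the inverse of the first variation at $y_0$. Put

$$\kappa=BM/a .$$

His smallness condition, formula (2.4) of [**11**], implies $\kappa<1/16$. Cauchy's inequality gives $\kappa\ge1$, so no operator on a nonzero space satisfies it. The form of his hypothesis is nevertheless of interest, since it mentions neither the second variation nor the initial residual $T(y_0)$. We ask how large $\kappa$ may be if such a hypothesis is to force a solution and the convergence of Newton's method.

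The critical value turns out to be

$$\kappa_0=\frac{3\sqrt3}{4}=1.299\cdots .$$

If $\kappa<\kappa_0$, then in every complex Banach space (1.2) has a solution, and Newton's method with finitely many steps shortened by an explicit rule converges to it quadratically. In one variable, and for substitution operators on $C(K)$, no step need be shortened. In particular, *Newton's method started at the origin converges for every analytic map $f$ of the unit disc into itself with $|f'(0)|>4/(3\sqrt3)$.* The constant is best possible in each of these statements. Whether the damping can be omitted for all operators with $\kappa<\kappa_0$ is not decided here.

The usual theorems, those of Kantorovič [**8**], Smale [**10**], and Wang and Han [**12**], require a short first step. The Schwarz–Pick lemma gives $\|y_1-y_0\|^2\le a^2\kappa(\kappa-1)$, so they do yield undamped convergence in any space when $\kappa$ is close enough to $1$. They cannot reach $\kappa_0$, even in one variable. For $T(y)=(c-y)/(1-cy)$ on the unit disc, Smale's invariant equals $\kappa-1$, and the sharp test of [**12**] stops at $\kappa=4-2\sqrt2=1.171\cdots$. Kantorovič's invariant is at least $2(\kappa-1)$, and his test fails for $\kappa>5/4$.

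The closest work on solvability is that of Harris [**6**] and of Harris, Reich and Shoikhet [**7**], continued in [**3**; **5**]. It estimates the spheres about $T(y_0)$ covered by $T$, and so again gives a solution when the residual is small. We borrow from it the use of the Earle–Hamilton theorem [**4**]. The kernel argument of Lemma 2.1 is of the kind developed by Macintyre and Rogosinski [**9**], and control of the step length through the residual is a standard device [**1**].

**2. Convergence theorem.** *Let $Y\ne\{0\}$ and $Z$ be complex Banach spaces, and let $T$ map the sphere $\|y-y_0\|<a$ of $Y$ into $Z$. Assume that*

(i) *$T$ is G-differentiable,*

(ii) *$\|T(y)\|\le M$ throughout the sphere,*

(iii) *$\delta T(y_0;h)$ is a bijection of $Y$ onto $Z$, and $\|\delta T^{-1}(y_0;h)\|\le B\|h\|$,*

(iv) *$\kappa=BM/a<\kappa_0$.*

*Then the following hold.*

(a) *Equation* (1.2) *has exactly one solution $\bar y$ with $\|\bar y-y_0\|<a/\sqrt3$.*

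(b) *Let $y_{i+1}=y_i-\theta_i\,\delta T^{-1}(y_i;T(y_i))$, where $\theta_i$ is the first of the numbers $1,\frac12,\frac14,\cdots$ for which*

$$\|y_{i+1}-y_0\|<\frac a{\sqrt3},\qquad \|T(y_{i+1})-(1-\theta_i)T(y_i)\|\le\frac{\kappa_0-\kappa}{2}\,\theta_i\|T(y_i)\| . \tag{2.1}$$

*This sequence is well defined, $\theta_i=1$ for all large $i$, and $y_i$ converges quadratically to $\bar y$.*

(c) *Suppose that $Y=Z=\mathbb C$, or more generally that $Y=Z=C(K)$ with $K$ compact and $T$ is a substitution operator, that is, $T(y)(\omega)$ depends only on $\omega$ and $y(\omega)$. Then the undamped sequence* (1.1) *is well defined, and*

$$\|y_i-\bar y\|\le 2a\,q^{2^i},$$

*where $q<1$ depends only on $\kappa$.*

*In none of* (a), (b), (c) *can $\kappa_0$ be replaced by a larger number.*

Parts (a) and (b) are proved in this section, part (c) in §3, and the last assertion in §4.

By (i) and (ii), $T$ is analytic (Zorn [**13**]). Put

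$$F(x)=\frac Ba\,T(y_0+ax),\qquad L=F'(0)^{-1},\qquad r=\frac1{\sqrt3},\qquad \varepsilon=\kappa_0-\kappa,$$

where a prime denotes the Fréchet derivative. Then $\|F(x)\|\le\kappa$ for $\|x\|<1$, $\|L\|\le1$, and $0<\varepsilon<0.3$.

LEMMA 2.1. *If $\|x\|\le r$, then*

$$\Big\|x-\frac8{27}LF(x)\Big\|\le\frac49\kappa,\qquad \Big\|x-\frac23L\big(F(x)-F(0)\big)\Big\|\le\frac13\kappa. \tag{2.2}$$

The function $\phi(z)=LF(zx/r)$ is analytic and bounded by $\kappa$ in $|z|<1$, and $r\phi'(0)=x$. For $r<R<1$ the residue theorem gives

$$\frac1{2\pi i}\int_{|z|=R}\phi(z)\,\frac{r^2(1-rz)^n}{z^2(r-z)}\,dz=x+(1-nr^2)LF(0)-(1-r^2)^nLF(x).$$

On $|z|=1$ the kernel has modulus $r^2|1-rz|^{n-1}$. Its mean value is $4/9$ for $n=3$ and $1/3$ for $n=1$. Letting $R\to1$ gives (2.2). The choice $r^2=1/3$ is what removes the residual $F(0)$ when $n=3$.

LEMMA 2.2. *Let $W$ be the open $\varepsilon$-neighborhood in $Z$ of the segment from $0$ to $F(0)$. For each $w$ in $W$, the equation $F(x)=w$ has exactly one solution $x=G(w)$ with $\|x\|<r$. The operator $G$ is analytic, and $F'(G(w))$ is invertible with inverse $G'(w)$.*

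The right members of (2.2) are at most $r-\frac8{27}\varepsilon$ and $r-\frac23\varepsilon$ respectively. By taking convex combinations we obtain, for each $s$ in $[0,1]$, a number $\tau$ in $[\frac8{27},\frac23]$ such that

$$\|x-\tau L(F(x)-sF(0))\|\le r-\tau\varepsilon,\qquad \|x\|\le r. \tag{2.3}$$

If $\|w-sF(0)\|<\varepsilon$, then $H(x)=x-\tau L(F(x)-w)$ maps the sphere $\|x\|<r$ into a concentric sphere of smaller radius. The Earle–Hamilton theorem states that such an analytic map has exactly one fixed point. Call it $x^*=G(w)$.

For small $c>0$, the map $H+c(H-x^*)$ still sends the sphere into itself and fixes $x^*$. Cauchy's inequality for its iterates shows that the powers of $(1+c)H'(x^*)$ are bounded. Hence $H'(x^*)$ has spectral radius less than $1$, and $\tau LF'(x^*)=I-H'(x^*)$ is invertible. The remaining assertions follow from uniqueness and the inverse function theorem.

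Taking $w=0$ proves (a). For (b), let $V$ be the set of $x$ with $\|x\|<r$ for which $F(x)$ is at distance at most $2\varepsilon/3$ from the segment. This set contains $x_0=0$. By (2.3) and Cauchy's inequality for $G$,

$$\|x\|\le r-\varepsilon/11,\qquad \|F'(x)^{-1}\|\le2/\varepsilon\qquad(x\in V).$$

Cauchy's inequality also gives an absolute constant $C$ such that

$$\|F(x+h)-F(x)-F'(x)h\|\le C\|h\|^2$$

whenever $x$ and $x+h$ have norm at most $r$. Write $y_i=y_0+ax_i$ and suppose $x_i\in V$. These estimates show that (2.1) holds as soon as $\theta_i\|F(x_i)\|\le c\varepsilon^3$, for an absolute constant $c>0$. Thus $\theta_i$ exists, and

$$\theta_i\ge\min\Big(1,\frac{c\varepsilon^3}{2\|F(x_i)\|}\Big). \tag{2.4}$$

By (2.1), the distance of $F(x_{i+1})$ from the segment is at most

$$(1-\theta_i)\tfrac23\varepsilon+\tfrac12\theta_i\varepsilon\kappa\le\tfrac23\varepsilon,$$

so $x_{i+1}\in V$. Also $\|F(x_{i+1})\|\le(1-\theta_i/2)\|F(x_i)\|$. Together with (2.4), this shows that $F(x_i)\to0$ and that $\theta_i=1$ for large $i$. Hence $x_i=G(F(x_i))\to G(0)$. For large $i$ we have $\|F(x_{i+1})\|\le4C\varepsilon^{-2}\|F(x_i)\|^2$. Since $F$ and $G$ are locally Lipschitz, the convergence is quadratic.

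**3. The undamped method.** Let $f$ be a scalar analytic function in the unit disc with

$$\sup|f|<1,\qquad |f'(0)|>\lambda=1/\kappa_0=4r/3. \tag{3.1}$$

We first show that the Newton sequence $z_0=0,z_1,\cdots$ of $f$ is well defined and remains in the disc. Its convergence will then follow from Schwarz's lemma.

By Lemma 2.2, $f$ has exactly one zero $\zeta$ in $|z|<r$, and this zero is simple. A sequence that reaches $\zeta$ stays there, so we may assume $\zeta\neq0$. After rotations,

$$f=b\psi,\qquad b(z)=\frac{\zeta-z}{1-\zeta z},\qquad 0<\zeta<r,\qquad |\psi|<1,\qquad p=\psi(0)>0 .$$

Put $\beta=|\psi(\zeta)|>0$ and $D=-f'(0)=(1-\zeta^2)p-\zeta\psi'(0)$. The Schwarz–Pick lemma gives

$$|D-(1-\zeta^2)p|\le\zeta(1-p^2),\qquad \lambda<|D|\le(p+\zeta)(1-p\zeta). \tag{3.2}$$

The last expression increases in each variable on $[0,r]^2$ and equals $\lambda$ at $(r,r)$. Hence $p>r$.

The first lemma is a Schwarz–Pick inequality at two points, of the type studied in [**2**].

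LEMMA 3.1. *If $\beta_0=(p-\zeta)/(1-p\zeta)$, then*

$$\sqrt{1-\beta^2}\ge1-\beta_0^2,\qquad \beta_0\le\beta\le\sqrt2\,\beta_0 .$$

The function $\sigma=(p-\psi)/(1-p\psi)$ maps the disc into itself and vanishes at $0$. Thus $w=\sigma(\zeta)$ satisfies $|w|\le\zeta$, and $\beta=|p-w|/|1-pw|\ge\beta_0$. The Schwarz–Pick lemma for $\sigma(z)/z$ gives

$$\Big|\zeta\sigma'(0)-\frac{(1-\zeta^2)w}{1-|w|^2}\Big|\le\frac{\zeta^2-|w|^2}{1-|w|^2}.$$

Put $\eta=(1-p^2)/(1-|w|^2)$ and $\eta^*=(1-p^2)/(1-\zeta^2)\ge\eta$. Since $D=(1-\zeta^2)p+(1-p^2)\zeta\sigma'(0)$, we obtain

$$\frac{|D|}{1-\zeta^2}\le|p+\eta w|+\eta^*-\eta .$$

We also have the identity

$$|p+\eta w|^2+\frac{(1-p^2)^2}{1-\beta^2}=|p+\eta w|^2+\eta|1-pw|^2=(\eta+p^2)^2 .$$

With $s=p\zeta$, the triangle inequality in the plane now yields

$$|D|^2+\frac{(1-p^2)^2(1-\zeta^2)^2}{1-\beta^2}\le(1-\zeta^2)^2(\eta^*+p^2)^2=(1-s^2)^2 .$$

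But $|D|^2>16/27\ge4s(1-s)^2$, so the second term on the left is at most $(1-s)^4$. Since $(1-p^2)(1-\zeta^2)=(1-s)^2(1-\beta_0^2)$, this proves the first assertion. Squaring that assertion gives $\beta^2\le2\beta_0^2$.

We now pass to the variable $u=b(z)$, in which the zero lies at the origin. Up to a constant factor of modulus one, $f=u\Psi(u)$, where

$$\Psi=\frac{\beta+v}{1+\beta v},\qquad v=u\chi(u),\qquad |\chi|\le1,$$

and $\chi$ is analytic in the disc. At a point where $\Psi\neq0$, a Newton step in $z$ carries $u$ to

$$u^+=\frac{uk}{1+k},\qquad k=\frac{u\Psi'(u)}{\Psi(u)}-\frac{\zeta u}{1-\zeta u}. \tag{3.3}$$

A critical point of $f$ would give $u^+=1/\zeta$. Therefore, whenever (3.3) yields $|u^+|<1$, the step is well defined and ends in the disc.

The first step gives $z_1=\zeta p/D$, that is, $u_1=\zeta(D-p)/(D-\zeta^2p)$. Put

$$X_0=\frac{11}{27}-p^2(1-p^2),\qquad X=X_0-p^2\zeta^2 .$$

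From (3.2) and the identity

$$(1-\zeta^2)|D-p|^2+\zeta^2|D|^2=|D-(1-\zeta^2)p|^2+\zeta^2(1-\zeta^2)p^2$$

we get $(1-\zeta^2)|D-p|^2<\zeta^2X$. Thus $X>0$, and

$$|D-p|\le\frac{\zeta\sqrt X}{\sqrt{1-\zeta^2}},\qquad |u_1|\le\frac{\zeta^2\sqrt X}{\sqrt{1-\zeta^2}\,(\lambda-\zeta^2p)} . \tag{3.4}$$

LEMMA 3.2. *If $p\ge3/4$, the Newton sequence is well defined and remains in the disc.*

For $p\ge0.75$ and $\zeta\ge0.535$, the function $(p+\zeta)(1-p\zeta)$ decreases in each variable and is less than $0.7694<\lambda$. Hence $\zeta<0.535$ by (3.2).

Maximizing over $\zeta$ gives $\zeta^4X\le4X_0^3/(27p^4)$. The derivative of the right member has the sign of $4p^4-p^2-22/27$, so its maximum on any interval is taken at an endpoint. For $|u|\le t<\beta$, the Schwarz–Pick lemma gives $\Psi(u)\neq0$ and

$$|k|\le\frac{t(1-\beta^2)}{(\beta-t)(1-\beta t)}+\frac{\zeta t}{1-\zeta t},$$

a bound that decreases in $\beta$. Using (3.4), $\beta\ge\beta_0$ and $\zeta<0.535$, we obtain the following table.

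| range of $p$ | $\zeta^2\sqrt X$ at most | bound $t$ for $\lvert u_1\rvert$ | $\beta$ at least | bound for $\lvert k\rvert$ on $\lvert u\rvert\le t$ |
|---|---|---|---|---|
| $[0.75,\,0.85]$ | 0.0502 | 0.113 | 0.359 | 0.49 |
| $[0.85,\,0.95]$ | 0.0770 | 0.184 | 0.577 | 0.46 |
| $[0.95,\,1]$ | 0.1001 | 0.246 | 0.843 | 0.31 |

In each case $|k|<1/2$. Hence $|u^+|\le|u|$ throughout the disc $|u|\le t$, which contains $u_1$. This proves the lemma.

When $p<3/4$, a second zero may lie arbitrarily close to $\zeta$, and an estimate of $|u|$ alone does not suffice. We use the function

$$S(u)=\frac\beta u+\chi(u).$$

It is modeled on the quotient of the distances to the two roots, which Newton's method squares in the case of a quadratic polynomial, as Schröder and Cayley observed. Let $\Omega$ consist of $0$ and the points satisfying

$$0<|u|\le\tfrac15,\qquad |S(u)|\ge1+3\beta .$$

LEMMA 3.3. *If $p\le3/4$, then $u_1$ belongs to $\Omega$.*

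Write $\zeta=r(1-\alpha)$ and $p=r(1+\gamma)$, so that $0<\alpha<1$ and $0<\gamma<0.3$. Put $N=9X_0/p^2$. Then

$$(1+\gamma)^2\big(5-(1+3\gamma)N\big)=\gamma\,(1+14\gamma-39\gamma^2-39\gamma^3-9\gamma^4).$$

The last factor is concave and is positive at $0$ and at $0.3$. Thus $5/N\ge1+3\gamma$, and $(5/N)^{5/4}\ge1+15\gamma/4$. The inequality of the arithmetic and geometric means gives $x^3(N-3x^2)\le2(N/5)^{5/2}$ for $x\ge0$. Since $81\zeta^4X=p^2(1-\alpha)^4\big(N-3(1-\alpha)^2\big)$, it follows that

$$\zeta^2\sqrt X\le\frac{p\sqrt{2(1-\alpha)}}{9(1+15\gamma/4)} . \tag{3.5}$$

By (3.4) and $\zeta^2<1/3$,

$$|u_1|\le\frac{1+\gamma}{\sqrt3\,(3-\gamma)(1+15\gamma/4)}\le\frac1{3\sqrt3}<\frac15 .$$

Suppose $u_1\ne0$. Because $uS=\beta+v$ and $|v|\le|u|$,

$$|S|^2\ge(1-\beta^2)\,\frac{|\Psi|^2}{1-|\Psi|^2}\cdot\frac{1-|u|^2}{|u|^2}.$$

Moreover $|z_1|<p$, and $|\Psi(u_1)|=|\psi(z_1)|\ge(p-|z_1|)/(1-p|z_1|)$. Hence

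$$\frac{|S(u_1)|}{\sqrt{1-\beta^2}}\ge\sqrt{\frac{1-\zeta^2}{1-p^2}}\;\frac{p-|z_1|}{|\zeta-z_1|}
=\sqrt{\frac{1-\zeta^2}{1-p^2}}\;\frac{p(|D|-\zeta)}{\zeta|D-p|}\ge R_1R_2, \tag{3.6}$$

where, by (3.2), (3.4) and (3.5), we may take

$$R_1=\frac{(1+3\alpha)(1+\alpha-\alpha^2/2)}{\sqrt{1-\alpha}},\qquad R_2=\frac{1+15\gamma/4}{\sqrt{1-\gamma-\gamma^2/2}} .$$

Define $\varphi(x)=(1+3\sqrt2\,x)/(1-x^2)$ and

$$\beta_1=\frac{r-\zeta}{1-r\zeta}=\frac{\sqrt3\,\alpha}{2+\alpha},\qquad \beta_2=\frac{p-r}{1-pr}=\frac{\sqrt3\,\gamma}{2-\gamma}.$$

From $(1-\alpha)^{-1/2}\ge1+\alpha/2+3\alpha^2/8$ we get $R_1\ge(1+3\alpha)(1+3\alpha/2)$. Therefore

$$\varphi(\beta_1)\le\frac{(1+\alpha/2)(1+4.2\alpha)}{1+\alpha-\alpha^2/2}\le1+4.2\alpha\le R_1 .$$

Next, $1-\gamma-\gamma^2/2=\frac32(1-p^2)\ge\frac{21}{32}$, and so

$$\frac{(1-\gamma/2)^2}{1-\gamma-\gamma^2/2}\le1+\frac87\gamma^2\le(1+0.2\gamma)^2 .$$

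Therefore

$$\varphi(\beta_2)\le\frac{(1-\gamma/2)(1+3.2\gamma)}{1-\gamma-\gamma^2/2}\le\frac{(1+0.2\gamma)(1+3.2\gamma)}{\sqrt{1-\gamma-\gamma^2/2}}\le R_2 .$$

Finally, $\beta_0=(\beta_1+\beta_2)/(1+\beta_1\beta_2)$. Since $3+6\sqrt2<18$,

$$\varphi(\beta_0)=\frac{1+3\sqrt2(\beta_1+\beta_2)+\beta_1\beta_2\big(2+\beta_1\beta_2+3\sqrt2(\beta_1+\beta_2)\big)}{(1-\beta_1^2)(1-\beta_2^2)}\le\varphi(\beta_1)\varphi(\beta_2).$$

By (3.6) and Lemma 3.1, we conclude that

$$|S(u_1)|\ge(1-\beta_0^2)\varphi(\beta_0)=1+3\sqrt2\,\beta_0\ge1+3\beta .$$

LEMMA 3.4. *The Newton step is defined at each point of $\Omega$ and carries $\Omega$ into itself.*

Let $u\ne0$ lie in $\Omega$. Functions written without an argument are evaluated at $u$. Put $d=1-|\chi|$. Since $\beta/|u|\ge|S|-|\chi|$,

$$|u|\le\frac{\beta}{d+3\beta}. \tag{3.7}$$

Define

$$m=1+\beta v,\qquad g=\frac{\zeta m}{1-\zeta u},\qquad J=\frac{(1-\beta^2)u\chi'}{1-gu},\qquad \Theta=(1-\beta^2)\chi+J-\frac{\beta gm}{1-gu}.$$

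We have $|m|\le1+\beta|\chi|/5\le6/5$, $|g|\le2|m|/3$ and $|1-gu|\ge5/6$. The Schwarz–Pick lemma gives $|\chi'|\le\frac{25}{24}\cdot2d$. Thus

$$|J|\le\tfrac52d|u|\le\tfrac12d,\qquad \Big|\frac{gm}{1-gu}\Big|\le\tfrac45|m|^2\le1+\beta|\chi|,\qquad |\Theta|\le1-d+\beta+|J| . \tag{3.8}$$

From (3.3) and $uS=(1-\beta^2)v+\beta m$ we obtain

$$mSk=(1-\beta^2)(\chi+u\chi')-guS=(1-gu)\Theta. \tag{3.9}$$

If $\Theta=0$, then $u^+=0$. Otherwise, (3.9) and $m(S-\chi)=\beta/u+\beta^2\chi$ give

$$\frac{\beta(1+k)}{uk}+\chi=S+\frac{S-\chi}{k}=\frac{S(S+J)}{\Theta}. \tag{3.10}$$

By (3.8), the modulus of this number is at least

$$(1+3\beta)\,\frac{1+3\beta-d/2}{1+\beta-d/2}\ge\frac{(1+3\beta)^2}{1+\beta}\ge1+5\beta .$$

Hence $1+k\ne0$, the left member of (3.10) is $\beta/u^++\chi(u)$, and

$$|u^+|\le\frac\beta{d+5\beta}\le\frac15 . \tag{3.11}$$

It remains to replace $\chi(u)$ by $\chi(u^+)$. The Schwarz–Pick lemma, the relation $u^+-u=-u^+/k$, and (3.9) yield

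$$|\chi(u^+)-\chi(u)|\le\frac{(1-|\chi|^2)\,|u^+-u|}{(1-|u|)(1-|u^+|)}\le\frac92\,d\,|u^+|\,\frac{|S|}{|\Theta|}.$$

Consequently

$$|S(u^+)|\ge\frac{|S|}{|\Theta|}\Big(1+3\beta-|J|-\frac92d|u^+|\Big). \tag{3.12}$$

By (3.7), (3.8) and (3.11),

$$2|J|+\frac92d|u^+|\le\frac{19}2\cdot\frac{d\beta}{d+3\beta}\le d+2\beta,$$

where the last inequality holds because $d^2-\frac92d\beta+6\beta^2\ge0$. The parenthesis in (3.12) is therefore at least $1-d+\beta+|J|\ge|\Theta|$. So $|S(u^+)|\ge|S(u)|$, and the lemma is proved.

We can now finish the proof of (c). By Lemmas 3.2–3.4, the Newton sequence of every function satisfying (3.1) is well defined and remains in the disc. Suppose first that $Y=Z=\mathbb C$, and consider

$$F_\mu(z)=(1-\mu)z+\mu LF(z),\qquad \mu\in\Lambda=\{\mu\in\mathbb C:|1-\mu|+\kappa|\mu|<\kappa_0\}.$$

The set $\Lambda$ is a bounded convex domain containing $0$ and $1$, and each $F_\mu/\kappa_0$ satisfies (3.1). The iterates $z_i(\mu)$ and the simple zero $\zeta(\mu)$ are thus analytic on $\Lambda$ and bounded by $1$.

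The difference $z_0(\mu)-\zeta(\mu)$ vanishes at $\mu=0$. Near that point $z_{i+1}-\zeta=O(|z_i-\zeta|^2)$, so $z_i-\zeta$ vanishes there to order at least $2^i$. Let $\Phi$ map $\Lambda$ conformally onto the unit disc with $\Phi(0)=0$. Schwarz's lemma gives

$$|z_i(1)-\zeta(1)|\le2q^{2^i},\qquad q=|\Phi(1)|<1 .$$

Since $\Lambda$ depends only on $\kappa$, so does $q$.

For a substitution operator, $\delta T(y;h)$ is the product of $h$ and the continuous function $\delta T(y;1)$. For each $\omega$ in $K$, the scalar function $z\mapsto T(y_0+z)(\omega)$ satisfies (i)–(iv) with the same $a$, $B$ and $M$, and (1.1) is its Newton iteration. The scalar result and the compactness of $K$ show by induction that $y_i$ is continuous, that $\|y_i-y_0\|<a$, and that $\delta T(y_i;1)$ has no zero. The scalar error bound is uniform in $\omega$, and (c) follows.

**4. Sharpness of the constant.** Let $Y=Z$ be a closed algebra of Hilbert space operators containing the identity, and let $e$ be an element of $Y$. Take $y_0=0$, $a=1$, and

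$$T(y)=\big((r-y)(1-ry)^{-1}\big)^2-e .$$

For each vector $\xi$ of the Hilbert space,

$$\|(1-ry)\xi\|^2-\|(r-y)\xi\|^2=(1-r^2)\big(\|\xi\|^2-\|y\xi\|^2\big).$$

Hence $(r-y)(1-ry)^{-1}$ is a contraction when $\|y\|<1$, and we may take $M=1+\|e\|$. Also $\delta T(0;h)=-2r(1-r^2)h=-h/\kappa_0$. Thus (i)–(iii) hold with

$$\kappa=(1+\|e\|)\,\kappa_0 .$$

Let $c>0$ be arbitrary. Each of the following three choices gives $\kappa=(1+c)\kappa_0$.

First let $Y$ be the two-dimensional algebra of matrices $\begin{pmatrix}z&w\\0&z\end{pmatrix}$, and let $e=\begin{pmatrix}0&c\\0&0\end{pmatrix}$. This matrix has no square root, so (1.2) has no solution anywhere in the sphere. Thus (a) and (b) fail for every $\kappa>\kappa_0$, already in dimension two.

Next let $Y=C(K)$, where $K$ is the unit circle, and let $e(\omega)=c\omega$. This function has no continuous square root, so $T$ is a substitution operator without a zero.

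Finally let $Y=\mathbb C$ and $e=-c$. Then $T\ge c$ on $(-1,1)$, while the Newton iterates, damped or not, are real as long as they are defined. They cannot converge to a zero. Thus (c) fails for every $\kappa>\kappa_0$ in one variable as well, and the proof of the theorem is complete.

## References

1. R. E. Bank and D. J. Rose, *Global approximate Newton methods*, Numer. Math. vol. 37 (1981) pp. 279–295.

2. A. F. Beardon and D. Minda, *A multi-point Schwarz–Pick lemma*, J. Analyse Math. vol. 92 (2004) pp. 81–104.

3. F. Bracci, M. Levenshtein, S. Reich and D. Shoikhet, *Growth estimates for the numerical range of holomorphic mappings and applications*, arXiv:1502.07896.

4. C. J. Earle and R. S. Hamilton, *A fixed point theorem for holomorphic mappings*, Proc. Sympos. Pure Math. vol. 16 (1970) pp. 61–65.

5. M. Elin, *Non-linear resolvents of holomorphically accretive mappings*, arXiv:2406.02758.

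6. L. A. Harris, *On the size of balls covered by analytic transformations*, Monatsh. Math. vol. 83 (1977) pp. 9–23.

7. L. A. Harris, S. Reich and D. Shoikhet, *Dissipative holomorphic functions, Bloch radii, and the Schwarz lemma*, J. Analyse Math. vol. 82 (2000) pp. 221–232.

8. L. V. Kantorovič, *On Newton's method for functional equations*, Doklady Akad. Nauk SSSR N.S. vol. 59 (1948) pp. 1237–1240.

9. A. J. Macintyre and W. W. Rogosinski, *Extremum problems in the theory of analytic functions*, Acta Math. vol. 82 (1950) pp. 275–325.

10. S. Smale, *Newton's method estimates from data at one point*, in The merging of disciplines, Springer, New York, 1986, pp. 185–196.

11. M. L. Stein, *Sufficient conditions for the convergence of Newton's method in complex Banach spaces*, Proc. Amer. Math. Soc. vol. 3 (1952) pp. 858–863.

12. X. Wang and D. Han, *On dominating sequence method in the point estimate and Smale theorem*, Sci. China Ser. A vol. 33 (1990) pp. 135–144.

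13. M. Zorn, *Gateaux differentiability and essential boundedness*, Duke Math. J. vol. 12 (1945) pp. 579–583.
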